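# On the number of fake samples in density estimation with GANs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study vanilla generative adversarial networks (GANs) trained on $n$ real and $m$ fake samples. The latent law is uniform on $[0,1]^d$, and the target is its image under a bi-Lipschitz bijection of smoothness $1+\beta$. The generators are maps of the same kind. The discriminators are $\alpha$-Hölder, stay away from $0$ and $1$, and include the constant $1/2$. We ask how small $m$ can be if, for each $\varepsilon>0$, all $\varepsilon$-minimizers of a suitably chosen GAN are to have Jensen–Shannon risk $O(n^{-2\beta/(2\beta+d)}+\varepsilon)$. With independent latent points, the smallest order of $m$ is $n$ when $\max\{\beta/2,\beta d/(\beta+d)\}<\alpha\le\beta$, and it is $n^{d/(2\beta+d)}/\log n$ when $\alpha$ is small enough. For all $\alpha\le\beta$, $m\le n/4$ and $\varepsilon$ below a fixed negative power of $n$, the best risk is of order $n^{-2\beta/(2\beta+d)}+(m\log(1/\varepsilon))^{-2\beta/d}$. In particular, with specially built classes and exact minimization, one fake sample gives the minimax rate.

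**Keywords and phrases:** generative model, Jensen–Shannon risk, lower bound, latent sample, optimization error.

## 1. Introduction

The vanilla GAN of Goodfellow et al. [2014] compares two samples. The real one is given, while the fake one is simulated and its size is up to the statistician. Belomestny et al. [2021] showed that, with $n$ points in each sample, a GAN estimates a $\beta$-smooth density at the rate $(\log n/n)^{2\beta/(2\beta+d)}$ in Jensen–Shannon (JS) divergence. The journal version [Puchkin et al., 2024] proves that, up to the logarithm, no method makes better use of the real sample. We ask whether better use can be made of the fake one.

Belomestny et al. note that their analysis allows more than $n$ fake points. Biau et al. [2020] and Stéphanovitch et al. [2024] also take $n$ of them. Liang [2021] and Chakraborty and Bartlett [2024] give upper bounds with a separate Monte Carlo term in the fake sample size $m$. For parametric simulation estimators, the asymptotic variance carries a factor $1+n/m$ [McFadden, 1989], and Kaji et al. [2023] obtain efficiency of adversarial estimation when $n/m\to0$. These results suggest that $m\gtrsim n$ is needed. We know of no earlier lower bound in $m$ that covers arbitrary classes of generators and discriminators.

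**Model** Let $X_1,\dots,X_n$ be i.i.d. with density $p^*$ on $\mathsf X=[0,1]^d$. The latent points $Y_1,\dots,Y_m\in\mathsf X$ are drawn once and kept fixed. For a generator $g\in\mathcal G$ and a discriminator $D\in\mathcal D$, put

$$V(g,D)=\frac1n\sum_{i=1}^n\log\big(2D(X_i)\big)+\frac1m\sum_{l=1}^m\log\big(2-2D(g(Y_l))\big),\qquad \Psi(g)=\sup_{D\in\mathcal D}V(g,D).$$

For $m=n$ we have $V=2L_n+2\log2$, where $L_n$ is the objective of Belomestny et al. [2021]. We call $g\in\mathcal G$ an *$\varepsilon$-solution* if $\Psi(g)\le\inf_{\mathcal G}\Psi+\varepsilon$. Let $p_g$ be the density of $g(U)$ for $U$ uniform on $\mathsf X$, and set

$$\mathrm{Risk}_\varepsilon(\mathcal G,\mathcal D)=\sup_{p^*\in\mathcal P}\mathbb E\sup\big\{\mathrm{JS}(p_g,p^*):\ g\text{ is an }\varepsilon\text{-solution}\big\}.$$

The class $\mathcal P$ and the *admissible* pairs $(\mathcal G,\mathcal D)$, whose discriminators have smoothness $\alpha\le\beta$, are defined in Section 2. Write

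$$r_n=n^{-2\beta/(2\beta+d)},\qquad B_n=n^{d/(2\beta+d)},\qquad \alpha_1=\max\Big\{\frac\beta2,\frac{\beta d}{\beta+d}\Big\}.$$

A sequence $m=m(n)$ is *sufficient* if there is a constant $C$ such that, for every $n$ and $\varepsilon>0$, some admissible pair has $\mathrm{Risk}_\varepsilon\le C(r_n+\varepsilon)$.

**Contributions** Under the assumptions of Section 2, we prove the following.

- If $\alpha_1<\alpha\le\beta$, then $m$ is sufficient if and only if $m\gtrsim n$.
- If $\alpha\le\alpha_0$, where $\alpha_0=\alpha_0(\beta,d)>0$, then the smallest sufficient order of $m$ is $B_n/\log n$.
- For every $\alpha\le\beta$ there is $A$ such that, for $m\le n/4$ and $\varepsilon\le n^{-A}$,
$$\inf_{(\mathcal G,\mathcal D)\text{ admissible}}\mathrm{Risk}_\varepsilon(\mathcal G,\mathcal D)\asymp r_n+\big(m\log(1/\varepsilon)\big)^{-2\beta/d}.\tag{1}$$
- If the latent points may be chosen deterministically, then $O(B_nn^\mu)$ of them are enough for every $\mu>0$, even with $\alpha=\beta$. No design works with $o(B_n/\log n)$ points.

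For independent latent points and $\alpha_0<\alpha\le\alpha_1$, we do not determine the smallest sufficient $m$.

**Notations** We write $\|\cdot\|$ for the norm of $L_2(\mathsf X)$, $\mathbb P_n$ for the empirical measure of the real sample, and $J_g=\det\nabla g$. The Hölder norm $\|\cdot\|_{\mathcal H^a}$ is that of Belomestny et al. [2021]. It is the maximum of the sup-norms of the derivatives of order at most $b=\lceil a\rceil-1$ and of the $(a-b)$-Hölder constants of those of order $b$. For a discriminator $D$, put

$$f_D=2D-1,\qquad u_D=\log(1+f_D),\qquad \ell_D=\log(1-f_D).$$

Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,\alpha,\beta$ and the constants of Section 2, unless stated otherwise.

## 2. Assumptions

Fix $0<\alpha\le\beta$. Let $\mathcal T(H,\Lambda)$ be the set of bijections $g:\mathsf X\to\mathsf X$ such that $\|g\|_{\mathcal H^{1+\beta}}\le H$ and all singular values of $\nabla g$ lie in $[\Lambda^{-1},\Lambda]$.

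**Assumption A$\phi$.** The latent points are i.i.d. uniform on $\mathsf X$ and independent of the real sample.

**Assumption A$p^*$.** The target belongs to $\mathcal P=\{p_g:g\in\mathcal T(H^*,\Lambda)\}$, where $H^*>1$ and $\Lambda>1$.

**Assumption AG.** $\mathcal G\subseteq\mathcal T(H_{\mathcal G},\Lambda_{\mathcal G})$, where $H_{\mathcal G}\ge2H^*$ and $\Lambda_{\mathcal G}\ge2\Lambda$.

**Assumption AD.** Every $D\in\mathcal D$ satisfies $\|D\|_{\mathcal H^\alpha}\le H_{\mathcal D}$ and takes values in $[D_{\min},1-D_{\min}]$, where $0<D_{\min}\le1/4$. The constant $1/2$ belongs to $\mathcal D$.

A pair of nonempty, at most countable classes is *admissible* if it satisfies AG and AD. Countability only serves to avoid questions of measurability. The lower bounds hold for every $H_{\mathcal D}$, and in the upper bounds $H_{\mathcal D}$ is a large enough constant. We impose no general bound on covering numbers. Assumptions A$\phi$ and A$p^*$ are in force unless we say otherwise.

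**Remark 1.** We use three groups of standard facts.

(a) If $g\in\mathcal T(H,\Lambda)$, then $g$ and $g^{-1}$ are $\Lambda$-Lipschitz and preserve $\partial\mathsf X$. Moreover, $\Lambda^{-d}\le p_g\le\Lambda^d$ and $\|p_g\|_{\mathcal H^\beta}\lesssim1$. Hence $\mathrm{JS}(p_g,p^*)\asymp\|p_g-p^*\|^2$ [Belomestny et al., 2021, Lemma 10]. For an admissible pair, the functions $u_D$ and $\ell_D\circ g$ lie in a fixed ball of $\mathcal H^\alpha$. Their $L_2$-norms and sup-norms are at most a constant times those of $f_D$.

(b) A ball of $\mathcal H^a$ has sup-norm entropy $O(\delta^{-d/a})$ at scale $\delta$ [van der Vaart and Wellner, 1996, Theorem 2.7.1]. So for each $B\ge1$ there are $g_1,\dots,g_M\in\mathcal T(H^*,\Lambda)$ with $\log M\le B$ and the following property: every $p^*\in\mathcal P$ has an index $j^*$ with $\|p_{j^*}-p^*\|_\infty\lesssim B^{-\beta/d}$, where $p_j=p_{g_j}$. We call this family a *$B$-net*.

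(c) If $\|f\|_{\mathcal H^a}\lesssim1$, then $\|f\|_\infty\lesssim\|f\|^{2a/(2a+d)}$ and, for $a>1$, $\|\nabla f\|_\infty\lesssim\|f\|_\infty^{1-1/a}$. Also, $\|f_1f_2\|_{\mathcal H^a}\lesssim\|f_1\|_\infty\|f_2\|_{\mathcal H^a}+\|f_1\|_{\mathcal H^a}\|f_2\|_\infty$.

## 3. Main results

We start with a benchmark, which follows from a routine net argument (Appendix A.1).

**Proposition 1.** For all $n$ and $m$ there is an admissible pair with $\log(|\mathcal G||\mathcal D|)\lesssim B_{n\wedge m}$ such that $\mathrm{Risk}_\varepsilon\lesssim r_{n\wedge m}+\varepsilon$ for all $\varepsilon>0$.

Our first lower bound limits every possible improvement of this benchmark.

**Theorem 1.** For every admissible pair and every $\varepsilon\in(0,1/2]$,

$$\mathrm{Risk}_\varepsilon(\mathcal G,\mathcal D)\gtrsim r_n+\big(m\log(1/\varepsilon)\big)^{-2\beta/d}.$$

Here A$\phi$ is not needed: $(Y_1,\dots,Y_m)$ may have any fixed joint law, provided it is independent of the real sample.

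The second lower bound gives conditions under which the benchmark rate cannot be improved at all.

**Theorem 2.** There is $\kappa=\kappa(\alpha,\beta,d)>0$ with the following property. Let $(\mathcal G,\mathcal D)$ be admissible, and suppose that at least one of these conditions holds:

(a) $\alpha>\alpha_1$;

(b) the sup-norm entropies of $\mathcal G$ and $\mathcal D$ at scale $m^{-1/(\alpha\wedge1)}$ are at most $m^\kappa B_m$.

Then $\mathrm{Risk}_\varepsilon(\mathcal G,\mathcal D)\gtrsim r_m$ for all $n$ and all $\varepsilon\ge m^{-\kappa}r_m$.

The tolerance $\varepsilon$ may be polynomially smaller than the error that the theorem produces. Case (a) includes the natural choice $\alpha=\beta$, with no restriction on the size of the classes.

Case (b) covers admissible classes of the size used by Belomestny et al. [2021], whose entropy is $B_n$ up to logarithms. For these, with $\varepsilon=r_n$ and $n$ large, the risk is at least of order $r_m$ whenever $n^{1-c}\le m\le n$, for some $c>0$.

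If the latent density were unknown, a bound of order $r_m$ would be immediate, because pulling $p^*$ back by a good generator would estimate that density. Here the latent law is known and the classes may be tailored to it. The next theorem shows that this can be exploited.

**Theorem 3.** Let $m\le n/4$. There are $A=A(\alpha,\beta)$ and $\alpha_0=\alpha_0(\beta,d)>0$ such that the following holds.

(i) For every $\alpha\le\beta$ and $0<\varepsilon\le n^{-A}$, some admissible pair satisfies
$$\mathrm{Risk}_\varepsilon\lesssim r_n+\big(m\log(1/\varepsilon)\big)^{-2\beta/d}.$$

(ii) If $\alpha\le\alpha_0$ and $m\ge B_n/\log n$, then a single admissible pair satisfies $\mathrm{Risk}_\varepsilon\lesssim r_n+\varepsilon$ for all $0<\varepsilon\le r_m$.

In both cases the classes are finite, and $\log(|\mathcal G||\mathcal D|)\lesssim B_n+m\log n$.

Theorems 1 and 3(i) give (1). Taking $m=1$ and $\varepsilon=\min\{n^{-A},e^{-B_n}\}$ shows that an exact GAN minimizer can attain the minimax rate with one fake sample. So a positive tolerance is indispensable in Theorem 2(a).

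In the construction, a generator writes its own index into the low-order digits of the fake points, and the discriminator reads it there. The main difficulty is to prevent a smooth bijection from writing a false index. Hidden signalling by trained generators was observed by Chu et al. [2017]. A trade-off between sample size and numerical precision appears, for gradient descent, in Abbe et al. [2021]. Our classes are built to establish the limit. They are not standard neural network classes, and their discriminators are not designed to approximate the optimal ones.

**Corollary 1.** (i) If $\alpha_1<\alpha\le\beta$, then $m$ is sufficient if and only if $m\gtrsim n$.

(ii) If $\alpha\le\alpha_0$, then every $m\ge B_n/\log n$ is sufficient, and every sufficient $m$ satisfies $m\gtrsim B_n/\log n$.

The theorems also show that more fake data can hurt. Let $\alpha\le\alpha_0$ and $\varepsilon=r_n$, and allow only classes with $\log(|\mathcal G||\mathcal D|)\le CB_n$ for a large constant $C$. The rate $r_n$ is then attainable with $m=\lceil B_n/\log n\rceil$ and with $m=n$. By Theorem 2(b), it is unattainable when $n^{1-c}\le m=o(n)$.

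Finally, deterministic latent points avoid the obstruction of Theorem 2 without any encoding. Niu et al. [2023] used quasi-Monte Carlo points for minimum-discrepancy estimators with the same aim.

**Theorem 4.** Let $\alpha=\beta$ and $\mu>0$, and drop A$\phi$. There are $m\lesssim B_nn^\mu$ deterministic latent points and an admissible pair such that $\mathrm{Risk}_\varepsilon\lesssim r_n+\varepsilon$ for all $\varepsilon>0$. The constants depend on $\mu$.

By Theorem 1 with $\varepsilon=r_n$, the exponent $d/(2\beta+d)$ in $B_n$ cannot be lowered.

## 4. Proofs of the main results

Both lower bounds use the following family, constructed in Lemma 1. For every small $h$ with $1/h\in\mathbb N$, there are densities $p_\theta=1+v_\theta\in\mathcal P$, $\theta\in\Theta_h$, such that

$$\log|\Theta_h|\ge c_1h^{-d},\quad\|v_\theta\|_\infty\le h^\beta,\quad\|\nabla v_\theta\|_\infty\le h^{\beta-1},\quad\|v_\theta-v_{\theta'}\|>2c_0h^\beta\ \ (\theta\ne\theta').\tag{2}$$

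**Proof of Theorem 1.** The first $\varepsilon$-solution in a fixed enumeration of $\mathcal G$ is a randomized estimator. The Kullback–Leibler divergence of $p_\theta^{\otimes n}$ from the uniform law is at most $nh^{2\beta}$. Fano's inequality, with $h$ a small multiple of $n^{-1/(2\beta+d)}$, gives the term $r_n$.

For the other term, condition on the latent points. By AD,

$$|\Psi(g)-\Psi(g')|\lesssim\max_l|g(Y_l)-g'(Y_l)|^{\alpha\wedge1}.$$

Group the generators according to the cubes of a fine grid that contain $g(Y_1),\dots,g(Y_m)$. This gives $N$ groups, with $\log N\lesssim m\log(1/\varepsilon)$, on each of which $\Psi$ varies by at most $\varepsilon/2$. Take the first generator of each group as its representative. The representatives do not depend on the real sample, and one of them is always an $\varepsilon$-solution.

Choose $h^{-d}\asymp m\log(1/\varepsilon)$ so that $|\Theta_h|\ge2N$. The density of each representative is within $c_0h^\beta$ of at most one $p_\theta$. Hence, for at least half of the $\theta$, the loss is at least of order $h^{2\beta}$ whatever the real sample is. Average over $\theta$ and the latent points. $\square$

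**Proof of Theorem 2.** By Theorem 1 and monotonicity in $\varepsilon$, we may assume that $n\ge m$ and that $m$ is large. The idea is that, on a small cell of generators, a perturbation of the target can be imitated by a perturbation of the latent law.

*Step 1.* Put $\pi=\Lambda_{\mathcal G}^dh^\beta$, and take the largest $h$ with $1/h\in\mathbb N$ and

$$m\pi^2\le c_1h^{-d}/2.\tag{3}$$

Then $h^{2\beta}\asymp r_m$. Let $\mu=\mu(\alpha,\beta,d)>0$ be small, and put $\kappa=\mu/(4\beta+2d)$. Thus $\varepsilon\gtrsim h^{2\beta+\mu/2}$ and $m^\kappa B_m\lesssim h^{-d-\mu}$.

Let $\mathcal G'=\{g\in\mathcal G:\|p_g-1\|\le(1+c_0)h^\beta\}$ and $h_1=h^{1-\mu}$. If $\mathcal G'$ is empty, there is nothing to prove. By Remark 1(b,c), we can split $\mathcal G'$ into cells $\mathcal G_c$, $c\le N$, and choose $g_c\in\mathcal G_c$ so that

$$\log N\lesssim h_1^{-d}\le h^{-d+\mu},\qquad\|g-g_c\|_\infty\le h_1^{1+\beta},\qquad\|\nabla g-\nabla g_c\|_\infty\lesssim h_1^\beta\quad(g\in\mathcal G_c).\tag{4}$$

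Define $\phi_{\theta,c}=1-(v_\theta\circ g_c)|J_{g_c}|$. This is a probability density, and $|\phi_{\theta,c}-1|\le\pi$.

*Step 2.* The following coupling is constructed in Appendix A.2.

**Proposition 2.** Assume (a) or (b), and fix $\theta\in\Theta_h$. Let $X$ be an i.i.d. $n$-sample from $p_\theta$, and let $Y$ be an independent uniform $m$-sample. One can couple them with a uniform $n$-sample $\tilde X$ and i.i.d. $m$-samples $\tilde Y^c$ from $\phi_{\theta,c}$, each independent of $\tilde X$, so that with probability at least $3/4$,

$$\max_{c\le N}\ \sup_{g\in\mathcal G_c}|\Psi(g)-\tilde\Psi_c(g)|\lesssim h^{2\beta+\mu}.\tag{5}$$

Here $\Psi$ is computed from $(X,Y)$ and $\tilde\Psi_c$ from $(\tilde X,\tilde Y^c)$.

For large $m$, the bound in (5) is at most $\varepsilon/4$.

*Step 3.* Suppose that for every $\theta$, with probability at least $3/4$, all $\varepsilon$-solutions satisfy $\|p_g-p_\theta\|\le c_0h^\beta$.

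For samples $(x,y)\in\mathsf X^{n+m}$, let $\hat g_c(x,y)$ be the first element of $\mathcal G_c$ that minimizes the corresponding objective over $\mathcal G_c$ to within $\varepsilon/4$. This rule does not involve $\theta$. Let $E_{\theta,c}$ be the set of $(x,y)$ with $\|p_{\hat g_c(x,y)}-p_\theta\|\le c_0h^\beta$. For fixed $c$, these sets are disjoint by (2).

With probability at least $1/2$, both (5) and the supposed event hold. An $\varepsilon/4$-solution $g'$ then lies in some cell $\mathcal G_c$, and $g''=\hat g_c(\tilde X,\tilde Y^c)$ satisfies

$$\Psi(g'')\le\tilde\Psi_c(g'')+\varepsilon/4\le\tilde\Psi_c(g')+\varepsilon/2\le\Psi(g')+3\varepsilon/4.$$

So $g''$ is an $\varepsilon$-solution, and $(\tilde X,\tilde Y^c)\in E_{\theta,c}$. Writing $P_{\theta,c}$ for the law of $(\tilde X,\tilde Y^c)$, we obtain $\sum_cP_{\theta,c}(E_{\theta,c})\ge1/2$.

Let $P_0$ be the uniform law on $\mathsf X^{n+m}$. By the Cauchy–Schwarz inequality,

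$$P_{\theta,c}(E)^2\le P_0(E)\,\|\phi_{\theta,c}\|^{2m}\le P_0(E)\,e^{m\pi^2}.$$

Therefore $\sum_cP_0(E_{\theta,c})\ge e^{-m\pi^2}/(4N)$. Summing over $\theta$ and using disjointness gives $|\Theta_h|\le4N^2e^{m\pi^2}$. For large $m$, this contradicts (2), (3) and (4).

Hence, for some $\theta$, with probability at least $1/4$ there is an $\varepsilon$-solution with $\|p_g-p_\theta\|>c_0h^\beta$. $\square$

**Proof of Theorem 3.** We may assume that $n$ is large.

*Step 1.* The next proposition, proved in Appendix A.3, removes the Monte Carlo error from the objective.

**Proposition 3.** Let $m\le n/4$ and $g_1,\dots,g_M\in\mathcal T(H^*,\Lambda)$. There are $A_0=A_0(\beta)$ and $\lambda\asymp(n^2M^{2/m})^{-\alpha A_0}$ with the following property. Let $F_{jk}$, $j,k\le M$, be functions with $F_{jj}=0$, $\|F_{jk}\|_\infty\le\lambda$ and $\|F_{jk}\|_{\mathcal H^\alpha}\lesssim1$. Then there is an admissible pair with $\mathcal G=\bigcup_j\mathcal G_j$ such that

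$$\log(|\mathcal G||\mathcal D|)\lesssim\log M+m\log n,\qquad\|p_g-p_{g_j}\|_\infty\lesssim r_n\quad(g\in\mathcal G_j).$$

Moreover, for every $p^*\in\mathcal P$ and $j^*\le M$, with probability $1-O(1/n)$,

$$\Psi(g)\ge2\lambda+\max_k\mathbb P_nF_{jk}\quad\text{for all }j\text{ and }g\in\mathcal G_j,\tag{6}$$

$$\min_{\mathcal G}\Psi\le2\lambda+\max_k\mathbb P_nF_{j^*k}.\tag{7}$$

*Step 2.* Take a $B$-net with $1\le B\le B_n$, let $j^*$ be as in Remark 1(b), and put

$$G_{jk}=2(p_k-p_j)-\|p_k\|^2+\|p_j\|^2=-G_{kj}.$$

Under $p^*$, this function has mean $\|p_j-p^*\|^2-\|p_k-p^*\|^2$ and variance $O(\|p_j-p_k\|^2)$. By Bernstein's inequality and the union bound, with probability at least $1-1/n$,

$$\mathbb P_nG_{j^*k}\le\xi-\tfrac12\|p_k-p^*\|^2\quad\text{for all }k,\qquad\text{where }\ \xi\asymp B^{-2\beta/d}+\frac{B+\log n}n\asymp B^{-2\beta/d}.$$

Apply Proposition 3 to $F_{jk}=\omega_{jk}G_{jk}$, with weights $0<\omega_{jk}\le\bar\omega\le1$ chosen below. Outside an event of probability $O(1/n)$, (6) and (7) show that every $\varepsilon$-solution $g\in\mathcal G_j$ satisfies

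$$\omega_{jj^*}\big(\tfrac12\|p_j-p^*\|^2-\xi\big)\le\bar\omega\,\xi+\varepsilon.\tag{8}$$

The exceptional event and the difference between $p_g$ and $p_j$ add $O(r_n)$ to the risk.

*Step 3.* For (i), let all weights equal a small multiple of $\lambda$, and put

$$A=4\alpha A_0+2,\qquad B=\min\Big\{B_n,\ \frac{m\log(1/\varepsilon)}{4\alpha A_0}\Big\}\ge1.$$

Then $\lambda\gtrsim n^{-2\alpha A_0}\varepsilon^{1/2}$, so $\varepsilon/\lambda\lesssim1/n$. By (8), $\|p_j-p^*\|^2\lesssim B^{-2\beta/d}$, which proves (i).

For (ii), take $B=B_n$ and $\omega_{jk}=\min\{1,\lambda/\|G_{jk}\|_\infty\}\gtrsim\lambda$. Since $M^{2/m}\le n^2$, we have $\lambda\gtrsim n^{-4\alpha A_0}$. For $\varepsilon\le r_m$, (8) first gives $\|p_j-p_{j^*}\|^2\lesssim r_m/\lambda$. By Remark 1(c),

$$\|G_{jj^*}\|_\infty\lesssim(r_m/\lambda)^{\beta/(2\beta+d)}.$$

As $m\ge B_n/\log n$, we have $r_m\lesssim n^{-c}$ with $c=c(\beta,d)>0$. If $\alpha\le\alpha_0(\beta,d)$ and $n$ is large, it follows that $\|G_{jj^*}\|_\infty\le\lambda$. Thus $\omega_{jj^*}=1$, and (8) gives $\|p_j-p^*\|^2\lesssim r_n+\varepsilon$. $\square$

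**Proof of Corollary 1.** Theorem 1 with $\varepsilon=r_n$ shows that a sufficient $m$ satisfies $m\gtrsim B_n/\log n$. In particular, $m\to\infty$. If $\alpha>\alpha_1$, Theorem 2 gives $r_m\lesssim r_n+m^{-\kappa}r_m$, whence $m\gtrsim n$.

Conversely, Proposition 1 covers $m\gtrsim n$, and it covers $\varepsilon\ge r_m$ for every $m$. Theorem 3(ii) covers the remaining case of (ii). $\square$

**Proof of Theorem 4.** Let $n$ be large, put $h=n^{-1/(2\beta+d)}$, and take a $B_n$-net. Extend $p_j$ and $g_j$ to $\mathbb R^d$ with comparable Hölder norms. Convolve them with a smooth, compactly supported kernel of high order and bandwidth $h$. The resulting functions $q_j$ and $\bar g_j$ satisfy

$$\|q_j\|_{\mathcal H^\beta}\lesssim1,\qquad\|q_j-p_j\|_\infty\lesssim h^\beta,\qquad\|\bar g_j-g_j\|_\infty\lesssim h^{1+\beta}.$$

Their derivatives of order $k\ge1$ are $O(h^{-k})$ and $O(h^{1-k})$, respectively. Use the classes of Appendix A.1 with these $q_j$ and with $r=r_n$. By the argument there, it suffices to find points such that

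$$\Big|\frac1m\sum_l\ell_D(g_j(Y_l))-\int\ell_D\circ g_j\Big|\lesssim h^\beta\|f_D\|+h^{2\beta}\quad\text{for all }j\text{ and }D.\tag{9}$$

Fix an integer $K\ge2\beta/\mu$. There is a finite subset of $[0,1]$ over which the average of every polynomial of degree below $K$ equals its integral [Seymour and Zaslavsky, 1984]. Place a scaled copy of its $d$-th Cartesian power in each cube of a regular partition of $\mathsf X$ with mesh of order $h^{1+\mu}$. This uses $O(B_nn^\mu)$ points. The derivatives of order $K$ of $\ell_D\circ\bar g_j$ are $O(h^{-K})$, so the integration error for this function is $O(h^{\mu K})=O(h^{2\beta})$.

It remains to replace $\bar g_j$ by $g_j$. For $x\in\mathsf X$, let $a(x)=h^{-d}\int_{\mathsf X\cap B(x,h)}|f_D|$. On the ball $B(x,h)$ we have

$$|\nabla f_D|\lesssim h^{-1}\big(a(x)+h^\beta\big).$$

For $\beta\le1$, this follows from the convolution. For $\beta>1$, it follows by comparing $f_D$ with its Taylor polynomial at $x$ and using the equivalence of norms on polynomials. Hence

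$$|\ell_D\circ g_j-\ell_D\circ\bar g_j|\lesssim h^\beta\big(a\circ g_j+h^\beta\big).$$

The images under $g_j$ of the uniform law and of the design both give mass $O(h^d)$ to every ball of radius $h$. By Fubini's theorem, the mean of $a$ under either image is $O(\|f_D\|)$. This proves (9). $\square$

## References

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

D. Belomestny, E. Moulines, A. Naumov, N. Puchkin, and S. Samsonov. Rates of convergence for density estimation with GANs. arXiv:2102.00199, 2021.

G. Biau, B. Cadre, M. Sangnier, and U. Tanielian. Some theoretical properties of GANs. *Ann. Statist.*, 48(3):1539–1566, 2020.

S. Chakraborty and P. L. Bartlett. On the statistical properties of generative adversarial models for low intrinsic data dimension. arXiv:2401.15801, 2024.

C. Chu, A. Zhmoginov, and M. Sandler. CycleGAN, a master of steganography. arXiv:1712.02950, 2017.

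I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

T. Kaji, E. Manresa, and G. Pouliot. An adversarial approach to structural estimation. *Econometrica*, 91, 2023.

T. Liang. How well generative adversarial networks learn distributions. *J. Mach. Learn. Res.*, 22, 2021.

D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica*, 57, 1989.

Z. Niu, J. Meier, and F.-X. Briol. Discrepancy-based inference for intractable generative models using quasi-Monte Carlo. *Electron. J. Stat.*, 17, 2023.

N. Puchkin, S. Samsonov, D. Belomestny, E. Moulines, and A. Naumov. Rates of convergence for density estimation with generative adversarial networks. *J. Mach. Learn. Res.*, 25, 2024.

P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.*, 52, 1984.

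A. Stéphanovitch, E. Aamari, and C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. *Ann. Statist.*, 52, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix A: Technical results

We use the inequalities $\log(1+z)\le z-z^2/6$ for $|z|<1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

### A.1. Proof of Proposition 1

Put $r=r_{n\wedge m}$, and let $\mathcal G$ be a $B_{n\wedge m}$-net. Let $q_j$ be functions with $\|q_j\|_{\mathcal H^\beta}\lesssim1$ and $\|q_j-p_j\|_\infty\lesssim\sqrt r$, for instance $q_j=p_j$. Let $\mathcal D$ consist of the discriminators with $f_D=\vartheta(q_i-q_k)$. The constant $\vartheta\le\Lambda^{-d}/4$ is small enough that $|f_D|\le1/2$.

The population objective $\bar V(g,D)=\int u_Dp^*+\int\ell_Dp_g$ satisfies

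$$-2\Lambda^d\|f_D\|^2\le\bar V(g,D)-\int f_D(p^*-p_g)\le-\tfrac13\Lambda^{-d}\|f_D\|^2.$$

Apply Bernstein's inequality and the union bound to each of the two samples. With probability at least $1-r$, we get $|V-\bar V|\lesssim\sqrt r\,\|f_D\|+r$ for all pairs $(g,D)$.

On this event $\Psi(g_{j^*})\lesssim r$. The choice $f_D=\vartheta(q_{j^*}-q_j)$ gives

$$\Psi(g_j)\ge\tfrac12\vartheta\|p_j-p^*\|^2-C\big(\sqrt r\,\|p_j-p^*\|+r\big).$$

So every $\varepsilon$-solution satisfies $\|p_j-p^*\|^2\lesssim r+\varepsilon$. $\square$

### A.2. Proof of Proposition 2

*Step 1. The coupling.* Each density $q\in\{1,p_\theta,\phi_{\theta,c}\}$ can be written as $(1-\pi)+\pi q^\circ$, where $q^\circ=1+(q-1)/\pi$ is a density bounded by $2$. Mark each of the $n$ real indices and $m$ latent indices independently with probability $\pi$. At an unmarked index, all versions of the sample receive the same uniform point. At a marked index, each version receives an independent point from its own $q^\circ$.

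This gives $N+3$ full samples with the required laws. It also gives $N+3$ marked subsamples, each of which is i.i.d. given the marks. By Chebyshev's inequality, with probability at least $0.9$ the numbers of marks satisfy

$$|k_X-n\pi|\le5\sqrt{n\pi},\qquad|k_Y-m\pi|\le5\sqrt{m\pi}.\tag{10}$$

In particular, $k_X,k_Y\gtrsim h^{-\beta-d}$.

*Step 2. Population values.* For $g\in\mathcal G_c$, the image of $\phi_{\theta,c}$ under $g$ has density

$$p_g-\big[(v_\theta\circ g_c)\,|J_{g_c}/J_g|\big]\circ g^{-1}=p_g-v_\theta+e_g.$$

By (2) and (4),

$$\|e_g\|_\infty\lesssim h^{\beta-1}h_1^{1+\beta}+h^\beta h_1^\beta\lesssim h^{2\beta-\mu(1+\beta)}.\tag{11}$$

Let $\tilde V_c$ be the objective for $(\tilde X,\tilde Y^c)$. For both pairs of samples, the real and fake densities are within $O(h^\beta)$ of each other in $L_2$, and the real density is at least $1/2$. Therefore

$$\max\{\mathbb EV(g,D),\ \mathbb E\tilde V_c(g,D)\}\le Ch^\beta\|f_D\|-\|f_D\|^2/12.\tag{12}$$

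*Step 3. Localization.* Put $\zeta=h^{\beta+\mu}$. We find a deterministic class $\mathcal D_0\subseteq\mathcal D$, on which $\|f_D\|^2\lesssim\zeta$, such that (10) and the following two statements hold with probability at least $3/4$.

(A) For all $c$, $g\in\mathcal G_c$ and $D\notin\mathcal D_0$, both $V(g,D)$ and $\tilde V_c(g,D)$ are negative.

(B) On every marked subsample, the averages of $u_D$ and $\ell_D\circ g$ are within $O(\zeta)$ of their means, uniformly in $D\in\mathcal D_0$ and $g\in\mathcal G$.

We apply a deviation inequality to each of the $2(N+3)$ samples with failure probability $e^{-x}$, where $x=\log(100(N+3))\lesssim h^{-d+\mu}$.

In case (a), the condition $\alpha>\alpha_1$ allows us to fix $t$ with

$$\frac\beta{\beta+d}<t<\min\Big\{\frac{2\alpha}{2\alpha+d},\frac\alpha d\Big\}.$$

Every sample has size $k\gtrsim h^{-\beta-d}$, so $k^{-t}+x/k\lesssim\zeta$ if $\mu$ is small. By Lemma 2 and Remark 1(a), all the deviations in question are at most $\|f_D\|^2/48+C\zeta$. With (12), this gives (A) and (B) for $\mathcal D_0=\{D:\|f_D\|^2\le C'\zeta\}$.

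In case (b), the functions $u_D$ and $\ell_D\circ g$ have a sup-norm net of radius $O(1/m)$ and log-cardinality $O(E)$, where $E=h^{-d-\mu}$. Bernstein's inequality bounds the deviations on a sample of size $k$ by a constant times

$$\|f_D\|\sqrt{E/k}+\|f_D\|_\infty E/k+1/m.$$

For the full samples, $E/k\lesssim h^{2\beta-\mu}$. So (12) gives (A) for $\mathcal D_0=\{D:\|f_D\|^2\le C'h^{2\beta-\mu}\}$. For the marked subsamples, $E/k\lesssim h^{\beta-\mu}$. By Remark 1(c), their deviations over $\mathcal D_0$ are at most of order

$$h^{3\beta/2-\mu}+h^{\beta-\mu+(2\beta-\mu)\alpha/(2\alpha+d)}+h^{2\beta+d}.$$

This is $O(\zeta)$ for small $\mu$, which proves (B).

*Step 4. Cancellation.* Since $1/2\in\mathcal D$, both $\Psi(g)$ and $\tilde\Psi_c(g)$ are nonnegative. By (A), both suprema may be restricted to $\mathcal D_0$.

Let $D\in\mathcal D_0$. Only marked indices contribute to $V-\tilde V_c$. By (B), the real samples contribute

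$$\frac{k_X}n\Big(\frac1\pi\int u_Dv_\theta+O(\zeta)\Big)=\int u_Dv_\theta+O(\pi\zeta).$$

Here we used $|\int u_Dv_\theta|\lesssim\pi\zeta^{1/2}$ and, from (10), $|k_X/(n\pi)-1|\lesssim\zeta^{1/2}$. In the same way, the latent samples contribute $\int\ell_D(v_\theta-e_g)+O(\pi\zeta)$. The terms that are linear in $f_D$ and $v_\theta$ cancel, leaving

$$V(g,D)-\tilde V_c(g,D)=\int v_\theta\log(1-f_D^2)-\int\ell_De_g+O(\pi\zeta).$$

By (11), this is $O(h^\beta\zeta+\zeta^{1/2}h^{2\beta-\mu(1+\beta)})$, which is $O(h^{2\beta+\mu})$ for small $\mu$. $\square$

### A.3. Proof of Proposition 3

Let $R=\lceil C_0n^2M^{2/m}\rceil$ with a large constant $C_0$, and put

$$s=\lceil\beta\rceil+2,\qquad\rho_1=R^{-2},\qquad\rho_2=\rho_1^s/R^2,\qquad\eta=\rho_2^s/R,\qquad\lambda=\eta^\alpha/20.$$

Thus $\eta=R^{-A_0}$ with $A_0=2s^2+2s+1$.

We use the following way of moving points. Suppose that the balls $B(z_l,\rho)\subset\mathsf X$ are disjoint and that $|z_l'-z_l|\lesssim\rho^s$. Fix a smooth function $\psi$ with compact support in the open unit ball and $\psi(0)=1$, and set

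$$S(x)=x+\sum_l(z_l'-z_l)\,\psi\big((x-z_l)/\rho\big).\tag{13}$$

Then $S(z_l)=z_l'$ and $\|S-\mathrm{id}\|_{\mathcal H^{1+\beta}}\lesssim\rho$. For small $\rho$, the map $S$ is a diffeomorphism of $\mathsf X$ that equals the identity outside the balls.

*Step 1. Addresses.* Divide $\mathsf X$ into $N_b\ge R^6$ cubic blocks of side $\rho_1^s$. Cut each block into $R$ equal parallel slabs, and call the centres of the slabs *addresses*. The set $\mathcal A$ of all addresses is $\rho_1^s/R$-separated and lies at distance at least $\rho_1^s/(2R)$ from $\partial\mathsf X$.

Choose sets $\mathcal A_1,\dots,\mathcal A_M$, each containing one address from every block, such that any two agree in at most $2N_b/R$ blocks. Such sets exist. Indeed, by Chernoff's bound, independent uniform choices fail with probability at most $M^2e^{-N_b/(3R)}$, which is below $1$ because $\log M\le R^2$.

*Step 2. Generators.* Let $\Gamma$ be the regular grid in $\mathsf X$ with mesh $\rho_2^s$. Call $y=(y_1,\dots,y_m)$ *separated* if its points are at distance at least $3\Lambda\rho_1$ from each other and from $\partial\mathsf X$. For such $y$ and for $j\le M$, we modify $g_j$ twice.

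First, use (13) with radius $\rho_1$ to move each $g_j(y_l)$ to the address of $\mathcal A_j$ in its block. Call the resulting generator $g'=S_1\circ g_j$.

Next, for each $a\in\mathcal A\setminus\mathcal A_j$, let $\gamma_a$ be a point of $\Gamma$ nearest to $(g')^{-1}(a)$. Then $|g'(\gamma_a)-a|\lesssim\rho_2^s$. Use (13) with radius $\rho_2$ to move each $g'(\gamma_a)$ to $a$. The balls involved are disjoint, lie in $\mathsf X$, and avoid $\mathcal A_j$. The generator $g_{j,y}=S_2\circ g'$ therefore satisfies

$$g_{j,y}(y_l)\in\mathcal A_j\ \text{ for all }l,\qquad g_{j,y}^{-1}(\mathcal A\setminus\mathcal A_j)\subseteq\Gamma.\tag{14}$$

For large $C_0$, it belongs to $\mathcal T(2H^*,2\Lambda)$. Its density differs from $p_{g_j}$ by $O(\rho_1^{\beta\wedge1})=O(r_n)$ in sup-norm.

Classify the separated $y$ by two pieces of data: the blocks containing the points $g_j(y_l)$, and the cubes containing the points $y_l$ in a fixed grid of cell diameter at most $\eta/(2\Lambda)$. Keep one $g_{j,y}$ from each class. These generators form $\mathcal G_j$, and $\log|\mathcal G_j|\lesssim m\log R\lesssim m\log n+\log M$.

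*Step 3. Discriminators.* Let $\sigma(z)=\log(2-e^z)$. This is a decreasing involution, $u_D=\sigma(\ell_D)$, and $|\sigma(z)|\le2|z|$ for $|z|\le1/4$.

For a finite set $W$, let $\chi_W$ be the indicator of its $3\eta/2$-neighbourhood, mollified at radius $\eta/2$. It equals $1$ within distance $\eta$ of $W$, vanishes at distance $2\eta$ or more, and satisfies $\|\chi_W\|_{\mathcal H^\alpha}\lesssim\eta^{-\alpha}$.

Fix an $\eta$-net of $\mathsf X$ with $O(\eta^{-d})$ points. For $i,k\le M$ and each set $W$ of at most $m$ points of this net, define $D=D_{i,k,W}$ by

$$\ell_D=2\lambda\chi_{\mathcal A_i}+(1-\chi_{\mathcal A})\big[5\lambda\chi_W+(1-\chi_W)\,\sigma(F_{ik})\big].\tag{15}$$

Let $\mathcal D$ consist of these functions and the constant $1/2$. Since $|\ell_D|\le5\lambda\le1/4$, we have $1/4\le D\le3/4$. Since $\lambda\le\eta^\alpha$, Remark 1(c) gives $\|D\|_{\mathcal H^\alpha}\lesssim1$. Thus the pair is admissible and has the stated size.

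*Step 4. A good event.* Let $a_l$ be the address of $\mathcal A_{j^*}$ in the block containing $g_{j^*}(Y_l)$. With probability $1-O(1/n)$, the following hold.

1. The latent sample is separated, and every $Y_l$ is at distance more than $4\Lambda\eta$ from $\Gamma$.
2. The real points are at distance more than $10\eta$ from each other and from $\mathcal A$.
3. For each $i\ne j^*$, at most $m/2$ of the indices $l$ satisfy $a_l\in\mathcal A_i$.

By volume bounds, the first two statements fail with probability $O(n^2\rho_1+n/R)$. For the third, the events $\{a_l\in\mathcal A_i\}$, $l\le m$, are independent and have probability at most $2\Lambda^d/R$. So it fails with probability at most $M2^m(2\Lambda^d/R)^{m/2}\le1/n$. We work on this event from now on.

*Step 5. Proof of (6).* Let $g\in\mathcal G_j$ and $Z_l=g(Y_l)$. By (14) and statement 1, every $Z_l$ is at distance more than $2\eta$ from $\mathcal A\setminus\mathcal A_j$. In this sense no generator can write a false index.

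Choose $W$ to contain a point within $\eta$ of each $Z_l$, and no other points. Take $D=D_{j,k,W}$. Call $l$ *free* if $Z_l$ is at distance at least $2\eta$ from $\mathcal A$, and let $t$ be the number of free indices. By (15), $\ell_D(Z_l)\ge2\lambda$ for all $l$, and $\ell_D(Z_l)=5\lambda$ for free $l$.

At a real point, $u_D=F_{jk}$ unless the point is within $3\eta$ of some $Z_l$. By statement 2, such an $l$ is free and accounts for at most one real point. At that point $u_D\ge\sigma(5\lambda)\ge F_{jk}-11\lambda$. Since $n\ge4m$,

$$V(g,D)\ge\mathbb P_nF_{jk}-\frac{11\lambda t}n+2\lambda+\frac{3\lambda t}m\ge2\lambda+\mathbb P_nF_{jk}.$$

*Step 6. Proof of (7).* Let $g\in\mathcal G_{j^*}$ be the generator kept for the class of $(Y_1,\dots,Y_m)$. Then $|g(Y_l)-a_l|\le\eta$ for all $l$.

For any $D=D_{i,k,W}$, formula (15) gives $\ell_D(g(Y_l))=2\lambda\,\mathbb 1\{a_l\in\mathcal A_i\}$. At the real points $\ell_D\ge\sigma(F_{ik})$, so $u_D\le F_{ik}$.

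If $i=j^*$, it follows that $V(g,D)\le2\lambda+\mathbb P_nF_{j^*k}$. If $i\ne j^*$, statement 3 and $|F_{ik}|\le\lambda$ give $V(g,D)\le2\lambda$. The constant discriminator gives $0$. Since $F_{j^*j^*}=0$, these three bounds prove (7). $\square$

### A.4. Auxiliary results

Both lemmas are standard. We include short proofs for the forms used above.

**Lemma 1.** There are $c_0,c_1>0$ such that, for every small enough $h$ with $1/h\in\mathbb N$, the class $\mathcal P$ contains a family satisfying (2).

*Proof.* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For binary arrays $\theta$ indexed by $k\in\{0,\dots,1/h-1\}^d$, put

$$w_\theta(x)=ah^{1+\beta}\sum_k\theta_k\psi(x/h-k),\qquad g_\theta=(\mathrm{id}+w_\theta e_1)^{-1}.$$

For a small constant $a>0$, the map $g_\theta$ is a bijection of $\mathsf X$ with $\|g_\theta-\mathrm{id}\|_{\mathcal H^{1+\beta}}\lesssim a$. So it belongs to $\mathcal T(H^*,\Lambda)$. Its density is $1+v_\theta$ with $v_\theta=\partial_1w_\theta$, and the sup-norm bounds in (2) hold.

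The quantity $\|v_\theta-v_{\theta'}\|^2$ is a constant times $h^{2\beta+d}$ times the Hamming distance. The Varshamov–Gilbert bound [Tsybakov, 2009, Lemma 2.9] provides $2^{h^{-d}/8}$ arrays at mutual distance at least $h^{-d}/8$. $\square$

**Lemma 2.** Let $Q_k$ be the empirical measure of $k$ i.i.d. points from a law $Q$ on $\mathsf X$. Fix $H,\vartheta>0$ and $0<t<\min\{2\alpha/(2\alpha+d),\alpha/d\}$. For $x\ge1$, with probability at least $1-e^{-x}$,

$$|Q_kF-QF|\le\vartheta\,QF^2+C\big(k^{-t}+x/k\big)\quad\text{whenever }\|F\|_{\mathcal H^\alpha}\le H.$$

The constant $C$ depends only on $d,\alpha,H,\vartheta$ and $t$.

*Proof.* Put $\rho=k^{-t}$. Let $F_j$ be the approximation of $F$ in a sup-norm $2^{-j}$-net of log-cardinality $O(2^{jd/\alpha})$. Choose $j_0\le j_1$ with $2^{-j_0}\asymp\sqrt\rho$ and $2^{-j_1}\asymp\rho$. The remainder $F-F_{j_1}$ contributes $O(\rho)$.

By Bernstein's inequality and the union bound, the deviation of $F_{j_0}$ is at most $\frac\vartheta2QF_{j_0}^2+C(\rho^{-d/(2\alpha)}+x)/k$. This is at most $\vartheta QF^2+C'(\rho+x/k)$.

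By Hoeffding's inequality and the union bound, the increments $F_j-F_{j-1}$ contribute at most a constant times

$$\sum_{j_0<j\le j_1}2^{-j}\sqrt{(2^{jd/\alpha}+x)/k}\ \lesssim\ \sqrt{\rho x/k}+\sum_{j_0<j\le j_1}2^{-j(1-d/(2\alpha))}k^{-1/2}.$$

The last sum has $O(\log(2k))$ terms, which are monotone in $j$. Its extreme terms are of order $\rho(k\rho^{1+d/(2\alpha)})^{-1/2}$ and $\rho(k\rho^{d/\alpha})^{-1/2}$. By the choice of $t$, both are $O(\rho k^{-c})$ for some $c>0$. So the increments contribute $O(\rho+x/k)$. $\square$
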